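# On the query complexity of relaxed generalized monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of a Lipschitz mapping $T$ needed to solve a variational inequality on a closed convex set $K\subseteq\mathbb R^n$ with residual $\varepsilon$. We assume that $T+N_K$ is $q$-relaxed generalized monotone and that a solution lies in a known ball. For all fixed $n$ and $0<q<1$, the randomized query complexity is shown to lie between constant multiples of $\log^n(1/\varepsilon)$ and $\log^{2n}(1/\varepsilon)$. If $q$ is below an explicit constant depending on $n$, the order is exactly $\log^n(1/\varepsilon)$. If $q=\varepsilon^\theta$ with $\theta>0$ fixed, the exact exponent of $\log(1/\varepsilon)$ is $\min\{n,\lceil 1/(2\theta)\rceil\}$. Only evaluations are counted, not arithmetic operations.

*2020 Mathematics Subject Classification.* 47J20, 49J40, 65K15, 68Q25.

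*Key words and phrases.* Variational inequality, relaxed generalized monotone mapping, query complexity, lower bound.

## 1. Introduction and preliminaries

Cutting plane methods solve monotone variational inequalities in $\mathbb R^n$ with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ [13]. For general Lipschitz mappings, a power of $1/\varepsilon$ is needed already in the plane [9]. This raises the question of how far monotonicity can be relaxed before high accuracy becomes expensive.

Extending work of Verma [17], Li, Guo, Liu and Kang [11] studied systems involving relaxed generalized monotone mappings. For these mappings, the angle between $Tx-Ty$ and $x-y$ need only stay away from $\pi$. In [11] the condition is used when other terms dominate, so that a projection iteration is a contraction.

More recent algorithms treat cohypomonotone problems [1] and problems with a Minty solution [2], but the angle condition does not imply their hypotheses. The homotopy theorem of [3] gives solvability beyond the contraction regime, without a complexity bound. Bounds polynomial in $\log(1/\varepsilon)$ in fixed dimension are known for $\ell_p$-contractions [6] and Tarski fixed points [4]. Those two classes are closed under restriction to coordinate slices, whereas a slice of a relaxed generalized monotone mapping can be an arbitrary Lipschitz mapping.

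In this paper we show that the angle condition alone gives polylogarithmic query complexity in every fixed dimension, however close the angle is to $\pi$. We prove that the exponent must grow linearly with the dimension, and we determine it exactly for small $q$. We know of no earlier polylogarithmic bound for this class when $n\ge2$ and $q>0$.

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, with projection $P_K$ and normal cone $N_K$. The system in [11] asks for $x,y\in K$ such that

$$\begin{cases}\langle \alpha S_1(y)+x-y,\,u-x\rangle\ge0,\\ \langle \beta S_2(x)+y-x,\,u-y\rangle\ge0,\quad\forall u\in K.\end{cases}\tag{1.1}$$

If $S_1=T$ and $S_2=0$, then $x=y$, and (1.1) becomes the problem studied here:

$$0\in A(x):=T(x)+N_K(x).\tag{1.2}$$

If also $K=\mathbb R^n$, it is the equation $Tx=0$.

**Definition 1.1** (cf. [11]). Let $0\le q<1$. A possibly set-valued mapping $A$ is *$q$-relaxed generalized monotone*, or briefly *$q$-relaxed*, if

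$$\langle y-y',x-x'\rangle\ge-q\|y-y'\|\,\|x-x'\|,\qquad\forall y\in A(x),\ y'\in A(x').$$

For example, if $T_0$ is $1$-Lipschitz and $q$-relaxed, then $pI+T_0$ is $q$-relaxed for every $p\ge0$. For $S_1=pI+T_0$ and $S_2=0$, the contraction condition (2.11) of [11] requires $p>q$.

**Definition 1.2.** The class $\mathcal C(n,q)$ consists of the problems (1.2) in which $T$ is $1$-Lipschitz, $A$ is $q$-relaxed, and some solution $x^*$ has $\|x^*\|\le1$. An *$\varepsilon$-solution* is a point $x\in K$ with $\operatorname{dist}(0,A(x))\le\varepsilon$.

An algorithm knows $K,q,\varepsilon$ and has access to $T$ through evaluations. We write $Q(n,q,\varepsilon)$ for the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $1/2$ on every problem in $\mathcal C(n,q)$.

The angle condition has to be placed on $A$ rather than on $T$. Indeed, let $S:\mathbb R^d\to\mathbb R^d$ be any $1$-Lipschitz mapping and $q>0$. Then $T(u,v)=(Su+v/q,\,-u/q)$ is $q$-relaxed, while (1.2) on $K=\mathbb R^d\times\{0\}$ is the equation $Su=0$.

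Throughout, logarithms are binary, $0<\varepsilon\le1/4$ and $\ell=\log(1/\varepsilon)$. We write $B(c,r)$ for the closed Euclidean ball, and $\Delta$ for the difference of a quantity at two points. For $G:\mathbb R^n\to\mathbb R^n$ and $\lambda>0$, put

$$\hat x=(x,Gx),\qquad d_\lambda\big((x,y),(x',y')\big)=\max\{\|x-x'\|,\ \|y-y'\|/\lambda\},\qquad \omega(y)=\max\{\|y\|,\varepsilon\}.$$

The next notion isolates what we need from Minty's parametrization of a graph [14].

**Definition 1.3.** Let $\kappa$ be a positive integer. A continuous mapping $G$ is *$\kappa$-regular* if there are mappings $\Pi_\lambda:\mathbb R^{2n}\to\mathbb R^n$, with $\Pi_\lambda(a)$ jointly continuous in $(\lambda,a)$, such that

$$\|\Pi_\lambda a-\Pi_\lambda a'\|\le\kappa\, d_\lambda(a,a'),\qquad \|\Pi_\lambda\hat x-\Pi_\lambda\hat x'\|\ge\kappa^{-1}d_\lambda(\hat x,\hat x')$$

for all $\lambda>0$, $a,a'\in\mathbb R^{2n}$ and $x,x'\in\mathbb R^n$.

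We use three classical results. The first follows from invariance of domain and Brouwer's theorem.

**Lemma 1.1.** (a) *A continuous $f:\mathbb R^n\to\mathbb R^n$ with $\|\Delta f\|\ge c\|\Delta x\|$ for some $c>0$ is a homeomorphism onto $\mathbb R^n$.*

(b) *If $f:B(c,r+a)\to\mathbb R^n$ is continuous and $\|f(x)-x\|\le a$ for all $x$, then its image contains $B(c,r)$.*

**Lemma 1.2** ([10]). *Let $x_i\in\mathbb R^n$ be finitely many points, and let $C_i$ be closed sets with $\operatorname{conv}\{x_i:i\in I\}\subseteq\bigcup_{i\in I}C_i$ for every $I$. Then $\bigcap_iC_i$ meets $\operatorname{conv}\{x_i\}$.*

**Lemma 1.3** ([8]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

## 2. Main results

We begin by converting (1.2) into an equation, using Robinson's normal map [15].

**Lemma 2.1.** (a) *Let $(K,T)\in\mathcal C(n,q)$, and let $\Lambda>0$ satisfy $q+1/\Lambda<1$. Put*

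$$H(z)=T(P_Kz)+\Lambda(z-P_Kz),\qquad z_0=P_K0-\frac{T(P_K0)}{\Lambda},\qquad G(z)=\frac{H(z_0+2z)}{2\Lambda+2}.$$

*Then $G$ is $1$-Lipschitz and $(q+1/\Lambda)$-relaxed, and it has a zero in $B(0,1)$. If $\|Gz\|\le\varepsilon/(2\Lambda+2)$, then $P_K(z_0+2z)$ is an $\varepsilon$-solution.*

(b) *A continuous $q$-relaxed mapping of $\mathbb R^n$ is $\kappa$-regular with $\kappa=\lceil2\sqrt{n/(1-q^2)}\,\rceil$.*

(c) *If $G$ is $\kappa$-regular, then $\pi_\lambda(x)=\Pi_\lambda\hat x$ is a homeomorphism of $\mathbb R^n$, and $\pi_\lambda^{-1}(w)$ is jointly continuous in $(\lambda,w)$.*

*Proof.* (a) For $x=P_Kz$ and $y=H(z)$ we have $y\in A(x)$ and $z=x+(y-Tx)/\Lambda$. Hence

$$\langle\Delta y,\Delta z\rangle\ge\langle\Delta y,\Delta x\rangle-\|\Delta y\|\|\Delta x\|/\Lambda\ge-(q+1/\Lambda)\|\Delta y\|\|\Delta z\|.$$

Moreover, $H$ is $(\Lambda+1)$-Lipschitz and vanishes at $z^*=x^*-Tx^*/\Lambda$. Finally, $\|z^*-z_0\|\le2\|x^*-P_K0\|\le2$.

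(b) Take $\Pi_\lambda(x,y)=x+y/\lambda$ and use $a^2+b^2-2qab\ge(1-q^2)\max\{a,b\}^2$ for $a,b\ge0$.

(c) The first claim is Lemma 1.1(a). If $\pi_\lambda x=w$, then $\|\pi_{\lambda'}^{-1}w'-x\|\le\kappa\|w'-\pi_{\lambda'}x\|$, which tends to $0$ as $(\lambda',w')\to(\lambda,w)$. $\square$

In the next two lemmas, $G$ is $\kappa$-regular, $1\le k\le n$, and

$$R=\kappa(\kappa n+1),\qquad S=(\kappa^2+1)(R+2)+n.$$

The first says that where part of the graph is invisible from the $(k-1)$-faces of a grid, $G$ takes a $k$-dimensional set of values. The second says that this happens only in codimension $k$. The passage to the dual skeleton follows the idea of the deformation theorem of Federer and Fleming [7].

**Lemma 2.2.** *Let $X$ be the union of the $(k-1)$-faces of a grid $\xi+u\mathbb Z^n$. Suppose that $d_\lambda(\hat x_0,\hat x)>Ru$ for all $x\in X$. Then, for every $h\in(0,1]$, the set*

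$$\Phi=\{Gx:d_\lambda(\hat x_0,\hat x)\le Ru\}$$

*contains at least $c_0h^{-k}$ points at mutual distances at least $h\lambda u$, where $c_0=c_0(n,\kappa)>0$.*

*Proof.* We may assume $\xi=0$. Put $\delta_i=\operatorname{dist}(x_i,u\mathbb Z)$. If $x\notin X$, the $k$-th largest of these numbers, say $\delta$, is positive. Move each $x_i$ towards the midpoint of its grid interval until its distance from $u\mathbb Z$ is $\frac u2\min\{1,\delta_i/\delta\}$.

This defines a continuous mapping $p$ on $\mathbb R^n\setminus X$ with $\|p(x)-x\|\le nu$. Its values lie in the $(n-k)$-dimensional set $Y$ of points having at least $k$ coordinates in $u(\mathbb Z+\frac12)$.

Let $w_0=\pi_\lambda x_0$. For $w\in B(w_0,(\kappa n+1)u)$, the point $x=\pi_\lambda^{-1}w$ satisfies $d_\lambda(\hat x_0,\hat x)\le Ru$, so $x\notin X$. Thus $f(w)=\Pi_\lambda(p(x),Gx)$ is continuous on this ball, and $\|f(w)-w\|\le\kappa nu$. By Lemma 1.1(b),

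$$B(w_0,u)\subseteq\Pi_\lambda(Y'\times\Phi),\qquad Y'=Y\cap B(x_0,(R+n)u).$$

The set $Y'$ is covered by $Ch^{k-n}$ balls of radius $hu$. Suppose that a maximal $h\lambda u$-separated subset of $\Phi$ has $N$ points. Then $CNh^{k-n}$ balls of radius $\kappa hu$ cover $B(w_0,u)$. Comparing volumes gives $N\ge c_0h^{-k}$. $\square$

Given $t\in(0,1]$ and $\rho>0$, call a point $c$ *$(k,u,t,\rho)$-rich* if, for every $h\in(0,1]$, the set $G(B(c,2Su))\cap B(0,4\rho)$ contains at least $c_0h^{-k}$ points at mutual distances at least $ht\rho$.

**Lemma 2.3.** *If $u\le r$, the $(k,u,t,\rho)$-rich points of a ball of radius $2nr$ lie in a set of volume at most $Cu^kr^{n-k}$, where $C=C(n,\kappa,t)$.*

*Proof.* Choose a maximal $5Su$-separated set of such points, and let $N$ be its size. Take $h=u/r$ and $\lambda=\rho/r$. Richness gives at least $Nc_0(r/u)^k$ points of the graph whose mutual $d_\lambda$-distances lie between $tu$ and $Cr$. Applying $\Pi_\lambda$ and comparing volumes in $\mathbb R^n$ bounds their number by $C(r/u)^n$. Hence $N\le C(r/u)^{n-k}$. The rich points are covered by $N$ balls of radius $5Su$. $\square$

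For small $q$ we also need an approximate form of the Debrunner–Flor lemma [5]. Its constant does not depend on the sizes of the vectors involved.

**Lemma 2.4.** *Let $0<\gamma<1$ and $0\le p<\frac12(\gamma/4)^{n+1}$. Suppose that finitely many pairs $(x_i,g_i)\in\mathbb R^n\times\mathbb R^n$ satisfy*

$$\langle g_i-g_j,x_i-x_j\rangle\ge-p(\|g_i\|+\|g_j\|)\|x_i-x_j\|.\tag{2.1}$$

*Then some $z\in\operatorname{conv}\{x_i\}$ satisfies $\langle g_i,z-x_i\rangle\le\gamma\|g_i\|\|z-x_i\|$ for all $i$.*

*Proof.* Suppose not. By Lemma 1.2 and Carathéodory's theorem, after relabeling there is a convex combination $z=\sum_{i=0}^m\alpha_ix_i$, with $m\le n$ and all $\alpha_i>0$, which violates the inequality for $i=0,\dots,m$. Translate so that $z=0$, and order the points so that $\|g_0\|\ge\dots\ge\|g_m\|$. Then $\langle g_i,x_i\rangle<-\gamma\|g_i\|\|x_i\|$, so these $g_i$ and $x_i$ are nonzero.

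Put $t=\gamma/4$, $\beta_i=\alpha_i\|x_i\|$ and $b_i=\beta_0+\dots+\beta_i$, with $b_{-1}=0$. Let $j$ be the first index with $b_j\ge t^{n-j}b_m$. Then $b_{j-1}\le tb_j$, and therefore

$$\beta_j\ge t^nb_m/2,\qquad \Big\|\sum_{i\ge j}\alpha_ix_i\Big\|\le b_{j-1}\le2t\beta_j .$$

Let $a=\sum_{i\ge j}\alpha_i$. Sum (2.1) over $i,i'\ge j$ with weights $\alpha_i\alpha_{i'}/2$. This gives

$$-2pa\|g_j\|b_m\le a\sum_{i\ge j}\alpha_i\langle g_i,x_i\rangle-\Big\langle\sum_{i\ge j}\alpha_ig_i,\sum_{i\ge j}\alpha_ix_i\Big\rangle\le-a\|g_j\|\beta_j(\gamma-2t).$$

Hence $t^{n+1}\le2p$, a contradiction. $\square$

We now state three algorithms. For the first, call a pair $(x,y)$ *$(r,s)$-known* if $G$ has already been evaluated at a point $x'$ with

$$\|x-x'\|\le r,\qquad\|y-Gx'\|\le s\,\omega(y).$$

**Algorithm 2.1** ($\operatorname{Survey}(\sigma,s)$). The input is an axis-parallel $k$-dimensional cube $\sigma$ with side $r$, and $s\in(0,1]$. If $k=0$, evaluate $G$ at $\sigma$. Otherwise put $t=s/(2S)$ and divide $\sigma$ into cubes of side $r/S$. Process each cube $\tau$, with side $u$ and center $c$, as follows.

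1. If $nu\le s\varepsilon$, evaluate $G(c)$ and finish with $\tau$.
2. Otherwise draw a fresh uniform $\xi\in[0,u]^n$. For every $(k-1)$-face $\sigma'$ of $u\mathbb Z^n$ meeting $B(c,3Su)$, run $\operatorname{Survey}(\sigma'+\xi,t)$.
3. Test whether there is a continuous $\psi:B(c,Su)\to\mathbb R^n$ such that every $(x,\psi(x))$ is $((R+2)u,(R+2)t)$-known. If so, finish with $\tau$. If not, split $\tau$ into $2^k$ equal cubes and process them.

The test in step 3 depends only on values already obtained.

For the second algorithm, let $E=\prod[a_i,b_i]$ be a box, possibly with degenerate sides. For $x\in E$, obtain $g_E(x)$ from $Gx$ by replacing its $i$-th coordinate by $0$ when $x_i=a_i$ and $G_ix\ge0$, or when $x_i=b_i$ and $G_ix\le0$. Thus $g_E(x)-Gx\in N_E(x)$. Call $x$ *$(E,\delta)$-acceptable* if $\|g_E(x)\|\le\delta\,\omega(Gx)$.

**Algorithm 2.2** ($\operatorname{Slice}(E,\delta)$). If $E$ is a point, return it. Otherwise put $Z=E$, $\delta'=\delta/(18\sqrt n)$ and $s_0=\delta'\varepsilon/(2\sqrt n)$.

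While the longest side of $Z$, say the $k$-th, has length $s>s_0$, do the following.

1. Form $E'$ from $E\cap(Z+[-s,s]^n)$ by replacing its $k$-th side with the midpoint of the $k$-th side of $Z$.
2. Compute $x=\operatorname{Slice}(E',\delta')$. If $x$ is $(E,\delta)$-acceptable, return it.
3. Shorten the $k$-th side of $Z$ by one quarter: from above if the $k$-th coordinate of $g_E(x)$ is positive, and from below otherwise.

After the loop, choose $x_0\in Z$ and put $E'=E\cap(Z+[-s_0,s_0]^n)$. Return a vertex of $E'$ minimizing $\langle Gx_0,\cdot\rangle$.

The third algorithm nests inexact resolvents, in the spirit of [1, 3]. Its cuts are of the kind used in [16] and, within the ellipsoid method, in [2].

**Algorithm 2.3** ($\operatorname{Prox}_i(b,c)$). Let $0<q\le1/2$. Let $0<\lambda_0<\dots<\lambda_p$ satisfy $\lambda_p\ge4$ and

$$\Lambda_i:=\lambda_{i+1}-\lambda_i\in[\lambda_i,\ \lambda_i/(2q^2)].$$

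For $i=p$, return $x=P_K((b-T(P_Kc))/\lambda_p)$ and $v=Tx-T(P_Kc)$.

For $i<p$, a *trial at $z$* computes $(x,v')=\operatorname{Prox}_{i+1}(b+\Lambda_iz,z)$ and $v=v'+\Lambda_i(z-x)$. If a trial gives $v=0$, return $(x,v)$ at once.

1. Make a trial at $c$, with result $v_0$. Put $Z=B(c,6\|v_0\|/\lambda_i)$.
2. Repeat $\lceil15n\log(2\Lambda_i/\lambda_i)\rceil$ times: make a trial at the centroid $z$ of $Z$, and intersect $Z$ with $\{w:\langle v,w-z\rangle\le0\}$.
3. Return the pair $(x,v)$ with the least $\|v\|$ among all trials.

**Theorem 2.1.** *Let $G$ be $1$-Lipschitz and $\kappa$-regular, with a zero in $B(0,1)$. Algorithm 2.1 finds $x$ with $\|Gx\|\le\varepsilon$ using an expected number of at most $C(n,\kappa)\ell^{2n}$ evaluations. Consequently, for every $n\ge1$ and $0\le q<1$,*

$$Q(n,q,\varepsilon)\le C(n,q)\log^{2n}(1/\varepsilon).$$

*Proof.* Draw a uniform $\xi\in[0,1]^n$, and run $\operatorname{Survey}(\sigma+\xi,1)$ for every $n$-cube $\sigma$ of $\mathbb Z^n$ meeting $B(0,1+n)$. Constants below depend only on $n$ and $\kappa$. The recursion has depth $n$. Hence all values of $s$ and $t$ are bounded below by a positive constant, and all points considered lie in a fixed ball, on which $\omega(Gx)\le C$.

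*Correctness.* We claim that after $\operatorname{Survey}(\sigma,s)$, every $\hat x$ with $x\in\sigma$ is $(r,s)$-known. This is clear for $k=0$ and on cubes finished in step 1.

Suppose that $\tau$ passes the test with $\psi$. For $x\in B(c,Su)$ put

$$a=(x,\psi(x)),\qquad\lambda=t\,\omega(\psi(x))/u,\qquad z=\pi_\lambda^{-1}(\Pi_\lambda a).$$

By Lemma 2.1(c), $z$ depends continuously on $x$. Some evaluated point $x'$ has $d_\lambda(a,\hat x')\le(R+2)u$. Regularity gives

$$d_\lambda(\hat z,\hat x')\le\kappa^2(R+2)u,\qquad d_\lambda(\hat z,a)\le(S-n)u.\tag{2.2}$$

The second inequality yields $\|Gz-\psi(x)\|\le\omega(\psi(x))/2$, so $\omega(\psi(x))\le2\omega(Gz)$. The first then yields

$$\|z-x'\|\le Su\le r,\qquad\|Gz-Gx'\|\le2St\,\omega(Gz)=s\,\omega(Gz).$$

Thus $\hat z$ is $(r,s)$-known. By (2.2) and Lemma 1.1(b), the points $z$ cover $B(c,nu)\supseteq\tau$. This proves the claim.

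Applied to the zero of $G$, the claim shows that some evaluated point has $\|Gx'\|\le\omega(0)=\varepsilon$.

*Split cubes have rich centers.* Suppose that $\tau$ fails the test. In particular $\psi=G$ fails, so some $\hat x_0$ with $x_0\in B(c,Su)$ is not $((R+2)u,(R+2)t)$-known. Put $\lambda=t\,\omega(Gx_0)/u$.

Assume that a point $x_1$ on a $(k-1)$-face of the shifted grid has $d_\lambda(\hat x_0,\hat x_1)\le Ru$. Then $x_1\in B(c,2Su)$, so its face was surveyed and $\hat x_1$ is $(u,t)$-known. Since $\omega(Gx_1)\le2\omega(Gx_0)$, this makes $\hat x_0$ $((R+1)u,(R+2)t)$-known, a contradiction.

Lemma 2.2 therefore applies. Choose $\rho\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\rho\le\omega(Gx_0)<2\rho$. The set $\Phi$ of that lemma lies in $G(B(c,2Su))\cap B(0,4\rho)$, and $\lambda u\ge t\rho$. Hence $c$ is $(k,u,t,\rho)$-rich for one of $O(\ell)$ values of $\rho$. The set of such points depends on $G$ but not on the random choices.

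*Cost.* Let $W_k$ be the supremum of the expected cost of a call on a $k$-cube, the expectation including its uniform shift in $[0,r]^n$.

At a given scale $u$, the cube has $(r/u)^k$ potential subcubes. The center of each is uniformly distributed on a set of volume $r^n$, and all these sets lie in one ball of radius $2nr$. By Lemma 2.3, each center is rich with probability at most $C\ell(u/r)^k$. Thus the expected number of cubes split at this scale is at most $C\ell$.

There are $O(\ell)$ scales, so the expected number of cubes processed is $O(\ell^2)$. Each makes a bounded number of calls on $(k-1)$-cubes, with a shift independent of the past. Hence $W_k\le C\ell^2W_{k-1}$. Since $W_0=1$, we obtain $W_n\le C\ell^{2n}$.

The bound on $Q$ follows from Lemma 2.1 with $\Lambda=2/(1-q)$ and Markov's inequality. $\square$

**Remark 2.1.** If $G$ is regular and $\Psi_1,\Psi_2$ are bi-Lipschitz homeomorphisms of $\mathbb R^n$, then $\Psi_2\circ G\circ\Psi_1$ is regular: use $\Pi_\lambda(\Psi_1x,\Psi_2^{-1}y)$. Algorithm 2.1 never evaluates $\Pi_\lambda$. Theorem 2.1 therefore also covers Lipschitz mappings that become monotone after unknown changes of variables of bounded distortion.

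**Theorem 2.2.** *If $q\le q_n:=(6400n)^{-n-2}$, then Algorithm 2.2 finds an $\varepsilon$-solution of every problem in $\mathcal C(n,q)$ deterministically, with at most $C(n)\ell^n$ evaluations.*

*Proof.* By Lemma 2.1 with $\Lambda=1/q_n$, it suffices to treat a $1$-Lipschitz, $2q_n$-relaxed mapping $G$ with a zero $x^*\in B(0,1)$. Put $\gamma=1/(20\sqrt n)$ and run $\operatorname{Slice}([-2,2]^n,\gamma)$. Each call makes $O(\ell)$ calls on boxes with fewer nondegenerate sides, which gives the cost.

Every call on a box other than a point has $\delta\ge(20\sqrt n)^{-n}$. Hence

$$2q_n/\delta<\tfrac12(\gamma/4)^{n+1}.\tag{2.3}$$

We show by induction on the number of nondegenerate sides that $\operatorname{Slice}(E,\delta)$ returns an $(E,\delta)$-acceptable point. If $E$ is a point, then $g_E=0$.

Otherwise, suppose that none of the points $x$ produced by the call is $(E,\delta)$-acceptable. Each of them is $(E',\delta')$-acceptable. In the loop this is the induction hypothesis. For the final vertex, it follows from

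$$\|g_{E'}(x)\|\le\|Gx-Gx_0\|\le2\sqrt n\,s_0=\delta'\varepsilon.$$

So $g=g_E(x)$ and $g'=g_{E'}(x)$ satisfy $g\neq0$ and $\|g'\|\le\|g\|/(18\sqrt n)$.

Consider one pass of the loop, and let $z$ lie in the discarded part of $Z$. Then $|z_i-x_i|\le2s$ for all $i$, and $g_k(z_k-x_k)\ge s|g_k|/4$.

For $i\ne k$, either $g_i=g_i'$, or $g_i'=0$ and $g_i=G_ix\ne0$. In the second case, $x_i$ lies at distance $s$ beyond the $i$-th side of $Z$, in the direction of $-g_i$, so $g_i(z_i-x_i)\ge s|g_i|$. Summing over $i$ gives

$$\langle g,z-x\rangle\ge\frac s4\sum_i|g_i|-\frac{9s}4\sum_i|g_i'|\ge\frac s8\|g\|>\gamma\|g\|\|z-x\|.\tag{2.4}$$

For the final vertex, the same calculation with $s=s_0$ and no exceptional coordinate gives (2.4) for every remaining $z\in Z$. Thus each $z\in E$ satisfies (2.4) for one of the pairs $(x,g)$.

On the other hand, $N_E$ is monotone and $\|Gx\|\le\|g\|/\delta$. So these pairs satisfy (2.1) with $p=2q_n/\delta$. By (2.3), this contradicts Lemma 2.4 and completes the induction.

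Finally, let $x$ be the output for $E=[-2,2]^n$, and suppose $\|Gx\|>\varepsilon$. The vector $\nu=g_E(x)-Gx\in N_E(x)$ satisfies $\langle\nu,x-x^*\rangle\ge\|\nu\|\ge(1-\gamma)\|Gx\|$. Since $\|x-x^*\|\le3\sqrt n$,

$$-6\sqrt n\,q_n\|Gx\|\le\langle Gx,x-x^*\rangle\le(3\sqrt n\,\gamma-1+\gamma)\|Gx\|\le-\tfrac45\|Gx\|,$$

which is impossible. $\square$

**Theorem 2.3.** *Let $0<q\le1/2$ and $m=\lceil\ell/(2\log(1/q))\rceil$. Algorithm 2.3 finds an $\varepsilon$-solution of every problem in $\mathcal C(n,q)$ deterministically, with at most $(Cn)^{2m+7}\ell^m$ evaluations, where $C$ is an absolute constant.*

*Proof.* Increments $(\Delta x,\Delta v)$ of $A+\lambda I$ satisfy

$$\langle\Delta v,\Delta x\rangle\ge\lambda\|\Delta x\|^2-q(\|\Delta v\|+\lambda\|\Delta x\|)\|\Delta x\|\ge\tfrac\lambda2\|\Delta x\|^2-q\|\Delta v\|\|\Delta x\|.$$

Hence

$$\|\Delta x\|\le3\|\Delta v\|/\lambda,\qquad\langle\Delta v,\Delta x\rangle\ge-q^2\|\Delta v\|^2/(2\lambda).\tag{2.5}$$

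The continuous mapping $f(z)=T(P_Kz)+\lambda z$ has $f(z)\in(A+\lambda I)(P_Kz)$. By (2.5), $\lambda\|\Delta z\|\le(1+3/\lambda)\|\Delta f\|$. So $A+\lambda I$ is onto, by Lemma 1.1(a).

We prove by downward induction on $i$ that the output of $\operatorname{Prox}_i(b,c)$ satisfies

$$v\in A(x)+\lambda_ix-b,\qquad\|v\|\le\lambda_i\|x-c\|/4.\tag{2.6}$$

For $i=p$, the inclusion follows from the definition of $P_K$, and $\|v\|\le\|x-P_Kc\|\le\|x-c\|$.

Let $i<p$. Write $\lambda=\lambda_i$ and $\Lambda=\Lambda_i$, and let $\bar x$ solve $b\in A(\bar x)+\lambda\bar x$. A trial at $z$ gives $v\in A(x)+\lambda x-b$ with $\|v-\Lambda(z-x)\|\le\Lambda\|z-x\|/2$. This implies

$$\|z-x\|\le2\|v\|/\Lambda,\qquad\langle v,z-x\rangle\ge\|v\|^2/(2\Lambda).$$

Together with (2.5) and $q^2\Lambda\le\lambda/2$, we obtain

$$\langle v,z-\bar x\rangle\ge\frac{\|v\|^2}{4\Lambda},\qquad\frac{\|v\|}{4\Lambda}\le\|z-\bar x\|\le\frac{5\|v\|}\lambda.\tag{2.7}$$

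If some trial gives $v=0$, then (2.6) holds. Otherwise let $(x,v)$ be the returned pair. By (2.7), the final body $Z$ contains $B(\bar x,\|v\|/(4\Lambda))$. Lemma 1.3 gives

$$\|v\|\le24\frac\Lambda\lambda(1-1/e)^{15\log(2\Lambda/\lambda)}\|v_0\|\le\frac{\lambda\|v_0\|}{28\Lambda}.$$

Therefore $\|x-c\|\ge\|v_0\|/(4\Lambda)-3\|v\|/\lambda\ge4\|v\|/\lambda$, which is (2.6).

Take $\lambda_0=\varepsilon/20$ and $b=c=0$. Since $\lambda_0x^*\in(A+\lambda_0I)(x^*)$, (2.5) and (2.6) give $\|x-x^*\|\le\frac34\|x\|+3$. Hence $\|x\|\le16$, and $v-\lambda_0x\in A(x)$ has norm at most $\varepsilon$.

We may assume $q\ge\sqrt\varepsilon$, since increasing $q$ to this value leaves $m$ unchanged. Use $m$ steps with $\Lambda_i=\lambda_i/(2q^2)$, followed by $m+7$ steps with $\Lambda_i=\lambda_i$. As $q^{2m}\le\varepsilon$, this reaches $\lambda_p\ge4$. A step of the first kind multiplies the cost by at most $Cn\ell$, and one of the second kind by at most $Cn$. $\square$

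The lower bound hides one binary search behind another. Nested searches of this kind underlie lower bounds for Tarski fixed points [4, 12]. Here they must be realized by a Lipschitz mapping with a prescribed angle, whose exact values are available to the algorithm.

**Theorem 2.4.** *Let $0<q<1$, let $m$ be an integer with $1\le m\le n$, and put $D=\ell-2(m-1)\log(1/q)$. If $D\ge16m\log(2m)$, then*

$$Q(n,q,\varepsilon)\ge\frac12\Big(\frac D{32m}\Big)^m-1.$$

*The bound holds already for $K=\mathbb R^n$.*

*Proof.* Adding zero components allows us to assume $n=m$. In this proof, $|\cdot|$ and all distances refer to the maximum norm.

*Construction.* Put $k=\lceil D/(4m)\rceil$, $N=2^k$ and $\eta=q/(4m)$. Then $k\ge4$ and $4m/N\le2^{-k/2}$. Define

$$a_1=1/m,\qquad\rho_j=ma_j/\eta,\qquad h_j=a_j/N,\qquad\rho_{j+1}=h_j/N.$$

For each $j\le m$, assign to the nodes of $\rho_j\mathbb Z^{j-1}$ independent uniform *keys* in $[0,a_j]$. For $j=1$ there is one key. Let $\varphi_j(w_1,\dots,w_{j-1})$ interpolate the keys affinely on the standard triangulation of the grid. Each partial derivative is a difference of two keys divided by $\rho_j$, so $|\Delta\varphi_j|\le\eta|\Delta w|$.

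Put

$$s_j=w_j-\varphi_j,\qquad\chi_j=\Big(1-\sum_{i>j}|s_i|/h_i\Big)_+.$$

Let $g_j$ be $s_j/h_j$ truncated to $[-\chi_j,\chi_j]$, and set

$$y_j=\eta^{m-j}g_j,\qquad T(w)=\frac{h_m}{2m^2}\,y(w).$$

Note that $\chi_j=1-\sum_{i>j}|g_i|$ for $0\le j\le m$.

*Membership in the class.* Since $|\Delta g_j|\le2m|\Delta w|/h_m$, the mapping $T$ is $1$-Lipschitz. It vanishes at the point where all $s_j=0$, which lies in $B(0,1)$.

Changing first $s_j$ and then $\chi_j$ shows that $(\Delta y_j-e_j)\Delta s_j\ge0$ for some $e_j$ with

$$|e_j|\le\eta^{m-j}\sum_{i>j}|\Delta g_i|\le2\eta|\Delta y|.$$

As $\Delta s_j=\Delta w_j-\Delta\varphi_j$, we get $\Delta y_j\Delta w_j\ge-4\eta|\Delta y||\Delta w|$. Summing over $j$ shows that $T$ is $q$-relaxed.

If some $|s_j|\ge h_j$, then $\sum_i|g_i|=1$, so

$$\|Tw\|\ge\frac{h_m\eta^{m-1}}{2m^3}>\frac{q^{2m-2}}{(2m)^{4m}N^{2m}}\ge\varepsilon.$$

The last inequality is $4m\log(2m)+2mk\le D$. Thus every $\varepsilon$-solution has $|s_j|<h_j$ for all $j$.

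*Simulation.* Consider an algorithm making at most $Q$ queries, and treat its output as one more query. For each level $j$, keep a list $L_j\subset\mathbb R^j$, initially empty. Process a query $w$ for $j=m,m-1,\dots,1$ as follows.

1. If $(w_1,\dots,w_j)$ is farther than $h_j/2$ from every point of $L_j$, add it to $L_j$ and *test* it. The test reports whether $s_j>2h_j$, $s_j<-2h_j$ or $|s_j|\le2h_j$ at that point.
2. Call the last outcome a *hit*, and call the first $j-1$ coordinates of the point its *base*. On a hit, disclose all level $j$ keys within $2\rho_j$ of the base.
3. Take the first $c\in L_j$ within $h_j/2$ of $(w_1,\dots,w_j)$. Continue to the next level if $c$ is a hit, and stop otherwise.

If $c$ is a hit, the disclosed keys determine $s_j(w)$. If not, then $|s_j(w)-s_j(c)|\le h_j$ shows that $|s_j(w)|>h_j$, with known sign. In that case $g_j=\pm\chi_j$ is known and $g_i=0$ for $i<j$. So the procedure determines $T(w)$.

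Call a hit *isolated* if its base is farther than $3\rho_j$ from the bases of all earlier hits at level $j$. Let $I_j$ be the final number of isolated hits, and $M_j$ the final size of $L_j$. Then $M_m\le Q+1$, and success implies $I_1\ge1$.

*Counting hits.* For $j\ge2$ we claim that

$$M_{j-1}\le I_j+16M_j/N.\tag{2.8}$$

The closed balls of radius $N\rho_j/4=h_{j-1}/4$ about the points of $L_{j-1}$ are disjoint. Each center is within $\rho_j$ of the base of a level $j$ hit. From that hit, pass repeatedly to an earlier hit whose base is within $3\rho_j$, until an isolated hit is reached. Either the base of this isolated hit is in the ball, or the ball contains the bases of at least $(N/4-1)/3\ge N/16$ hits. This proves (2.8).

Next we claim that

$$\tfrac k2\,\mathbb EI_j\le(\log3)\,\mathbb EM_j.\tag{2.9}$$

Fix the algorithm's random choices and the keys of all other levels. Consider a *blind run*, in which each level $j$ outcome is drawn uniformly from the three possibilities, independently of the keys. Keys are disclosed after each declared hit. On impossible answers, extend the algorithm arbitrarily within its query limit.

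At a declared isolated hit, the keys determining $\varphi_j$ at the base have not been disclosed. Given the past, they are therefore independent and uniform. One of them has interpolation weight at least $1/m$. So the declaration is correct with conditional probability at most $4mh_j/a_j\le2^{-k/2}$.

Let $V$ be the product, over the declared isolated hits, of $2^{k/2}$ times the indicator that the declaration is correct. Each factor is determined by the keys disclosed at that step and has conditional mean at most $1$. Hence $\mathbb EV\le1$.

For fixed keys, the blind run coincides with the true run with probability $3^{-M_j}$, and then $V=2^{kI_j/2}$. Therefore $\mathbb E[3^{-M_j}2^{kI_j/2}]\le1$ for the true run. Jensen's inequality gives (2.9).

Since $16/N\le4/k$, (2.8) and (2.9) yield $\mathbb EM_{j-1}\le(8/k)\,\mathbb EM_j$ and $\mathbb EI_1\le(8/k)\,\mathbb EM_1$. The probability of success is thus at most $(8/k)^m(Q+1)$. As $k\ge D/(4m)$, the theorem follows. $\square$

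Combining the four theorems gives the following result.

**Theorem 2.5.** *Let $n$ be fixed in* (a)–(c), *and let $\varepsilon\to0$.*

(a) *For every fixed $0<q<1$, there are $c,C>0$ with*

$$c\log^n(1/\varepsilon)\le Q(n,q,\varepsilon)\le C\log^{2n}(1/\varepsilon).$$

(b) *For every fixed $0<q\le(6400n)^{-n-2}$,*

$$Q(n,q,\varepsilon)=\Theta\big(\log^n(1/\varepsilon)\big).$$

(c) *For every fixed $\theta>0$,*

$$Q(n,\varepsilon^\theta,\varepsilon)=\Theta\Big(\big(\log(1/\varepsilon)\big)^{\min\{n,\lceil1/(2\theta)\rceil\}}\Big).$$

(d) *Let $q(\varepsilon)\in(0,1)$. Then $Q(n,q(\varepsilon),\varepsilon)$ is bounded by a polynomial in $n$ and $\log(1/\varepsilon)$, for all $n$ and all small $\varepsilon$, if and only if $q(\varepsilon)\le\varepsilon^\theta$ for some $\theta>0$ and all small $\varepsilon$.*

*Proof.* Parts (a) and (b) follow from Theorems 2.1, 2.2 and 2.4 with $m=n$.

For (c), let $m$ be the stated exponent. Then $2(m-1)\theta<1$, so $D$ is a positive multiple of $\ell$ and Theorem 2.4 gives the lower bound. Theorems 2.2 and 2.3 give the upper bound.

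In (d), sufficiency is Theorem 2.3. If the condition fails, then $\log(1/q)/\ell\to0$ along a sequence of values $\varepsilon\to0$. Along that sequence, Theorem 2.4 gives $Q\ge c_m\ell^m$ eventually, in every fixed dimension $m$. This excludes a polynomial bound. $\square$

**Remark 2.2.** For problem (1.2) in finite dimension, Theorem 2.1 replaces the contraction condition of [11, 17] by the angle condition on $T+N_K$ alone. The upper bounds in Theorem 2.5(b)–(d) are deterministic, so randomization does not improve the orders in (b) and (c). We make no claim about the arithmetic cost of the test in Algorithm 2.1 or of the centroids in Algorithm 2.3. For $n\ge2$ and $q_n<q<1$, we leave open whether the exponent $2n$ can be lowered to $n$.
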